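# A short proof of Todd's classification of search directions for semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Todd determined which of twenty primal-dual search directions for semidefinite programming extend linear programming, predict the duality gap, are always well defined, are invariant under general or orthogonal scalings, and are primal-dual symmetric. We give a short, self-contained proof of this classification. The positive statements are proved for every matrix order $n$, and the negative ones for every $n\ge3$, by examples that can be checked by hand. The main observation is that the Monteiro-Tsuchiya operator is the adjoint of the Monteiro-Zhang operator, so that one lemma governs thirteen of the directions.

**Key words:** semidefinite programming, search direction, scale invariance, primal-dual symmetry.

**AMS Subject classification:** 90C22, 90C51.

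**Abbreviated title:** Classifying SDP search directions

## 1 Introduction

Our subject is the choice of search direction in interior-point methods for the dual pair of problems

$$
\begin{aligned}
(SDP)\quad&\min\ \{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},\\
(SDD)\quad&\max\ \{b^Ty:\ \mathcal A^*y+S=C,\ S\succeq0\}.
\end{aligned}
$$

The matrices are real symmetric of order $n$, $C\bullet X:=\operatorname{Trace}(C^TX)$, and $\mathcal AX:=(A_i\bullet X)_{i=1}^m$ with linearly independent $A_i$.

Todd [13] compared twenty directions. They include the AHO [1], H..K..M [4, 5, 6], NT [10], Gu [3] and Toh [15] directions, which lie in the Monteiro-Zhang (MZ) family [6, 9, 17], and several taken from or suggested by the Monteiro-Tsuchiya (MT) family [7, 8]. His main result decides six properties for each direction and finds that NT alone has them all. It is spread over Propositions 6.1–6.3, 6.6, 6.7 and 6.10 of [13]. We prove these six propositions in full.

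The hardest positive statement is that seven directions are always well defined. In [13], four are checked individually, two rest on results of Gu [3] and of Todd, Toh and Tütüncü [14], and the MTW direction needs a separate lemma, proved once by Shida and once by Todd. Other existence results appear in [7, 12, 16]. The 46 negative statements are referred in [13] to a MATLAB example that is not printed. We know of no later proof of the classification.

Three observations shorten the work.

- The MT operator is the adjoint of the MZ operator. One entrywise formula then shows that six of the seven directions, MTW included, are well defined. The seventh is immediate.
- Up to scaling and adjoints, seven other directions have the AHO operator, so one example shows that none of them is always well defined.
- Apart from the SXS direction, scale invariance forces a direction on the list to be well defined. This gives twelve more negative statements without calculation.

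Several ingredients are borrowed. Scaling $X$ and $S$ to one diagonal matrix comes from work on the NT direction and the commutative class [3, 9, 14], and the commutation underlying MTW is also known [7, 11, 13]. Todd's proof of the MTW lemma reaches an entrywise formula by a longer route. The interpretation of MZ directions as scaled AHO directions, and our sufficient conditions for gap prediction, invariance and symmetry, can be found in [13]. That the AHO direction may fail to exist goes back to [14]. We have not seen the three observations above stated elsewhere.

Section 2 fixes notation, Section 3 proves the lemma on the two families, and Section 4 writes the twenty directions in a common form. Section 5 proves the classification, and Section 6 records some consequences.

## 2 Preliminaries

The iterate $(X,y,S)$ need not be feasible, but $X$ and $S$ are positive definite. The target parameter is $\nu>0$. On symmetric matrices define
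$$(K\odot L)U:=\tfrac12(KUL^T+LUK^T),$$
so that $(K\odot L)^*=K^T\odot L^T$. If $K$ and $L$ are symmetric positive definite, then $K\odot L$ is self-adjoint and positive definite, since $U\bullet(K\odot L)U=\|K^{1/2}UL^{1/2}\|_F^2$.

The geometric mean $U\#Y$ of positive definite matrices [2] is the unique positive definite $H$ with $HU^{-1}H=Y$. By uniqueness, it is symmetric in $U$ and $Y$ and commutes with inversion and congruence. We put $W:=X\#S^{-1}$ and $J:=X\#S$, so that $WSW=X=JS^{-1}J$.

Each direction solves a system
$$
\mathcal A\Delta X=b-\mathcal AX,\qquad
\mathcal A^*\Delta y+\Delta S=C-\mathcal A^*y-S,\qquad
\Delta X+\mathcal L\Delta S=R,\tag{1}
$$
where $\mathcal L$ and $R$ depend only on $X$, $S$ and $\nu$. It is uniquely solvable iff the Schur complement $\mathcal A\mathcal L\mathcal A^*$ is nonsingular. With one exception, $R$ will have the form
$$R_t:=(1-t)(\nu S^{-1}-X)+t\,\mathcal L(\nu X^{-1}-S).$$
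Any solution of the last equation of (1) solves the whole system for suitable $b$ and $C$. So two rules give the same solutions for all data iff they have the same $(\mathcal L,R)$.

*Scaling* by a nonsingular $P$ replaces $X$ by $PXP^T$ and $S$ by $P^{-T}SP^{-1}$. The matrices $\Delta X$ and $W$ scale like $X$, while $\Delta S$, $C$ and the $A_i$ scale like $S$. With $\mathcal P:=P\odot P$, the effect on (1) is
$$(\mathcal L,R)\mapsto(\mathcal P\mathcal L\mathcal P^*,\ \mathcal PR).\tag{2}$$
This respects adjoints and positive definiteness, and takes $R_t$ to the $R_t$ of the scaled system.

A *frame* for $(X,S)$ is a $P$ that scales both matrices to the same diagonal matrix $D$. The frames are the matrices $P=D^{-1/2}Q_s^TS^{1/2}$, where $X^{1/2}S^{1/2}=Q_xDQ_s^T$ is a singular value decomposition. We write $\alpha_i$ and $\beta_i$ for the lengths of the $i$th rows of $P$ and of $P^{-T}=D^{-1/2}Q_x^TX^{1/2}$. If $D$ has distinct diagonal entries, the frame is unique up to the order and signs of its rows.

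## 3 The Monteiro-Zhang and Monteiro-Tsuchiya operators

For positive definite $M$, let
$$\mathcal M=\mathcal M(X,S,M):=(S\odot M)^{-1}(MX\odot I).$$
The MZ direction with parameter $M$ is defined by
$$(S\odot M)\Delta X+(MX\odot I)\Delta S=\nu M-\tfrac12(MXS+SXM),\tag{3}$$
so it has $(\mathcal L,R)=(\mathcal M,R_0)$. The MT direction with parameter $M$ (called $N$ in [13]) is the case $t=1$ of
$$
\Delta X-2(XM\odot I)Z=(1-t)(\nu S^{-1}-X),\qquad
\Delta S+2(S\odot M)Z=t(\nu X^{-1}-S),\tag{4}
$$
where $Z$ is an auxiliary symmetric matrix. Eliminating $Z$ gives $R=R_t$ and
$$\mathcal L=(XM\odot I)(S\odot M)^{-1}=\mathcal M^*.$$

**Lemma 3.1**

*(a) $\mathcal MU=Y$ whenever $XU=YS$. In particular, $\mathcal MS=X$ and $\mathcal MX^{-1}=S^{-1}$. Also $\mathcal M^*S=X$.*

*(b) If $M$ is scaled like $S$, then $\mathcal M$ becomes $\mathcal P\mathcal M\mathcal P^*$.*

*(c) $\mathcal M(X,S,M)^{-1}=\mathcal M(S,X,M^{-1})$.*

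*(d) If $X$, $S$, $M$ are diagonal with entries $x_i$, $s_i$, $\mu_i$, then $\mathcal M$ multiplies the $(i,j)$ entry of its argument by*
$$\ell_{ij}=\frac{\mu_ix_i+\mu_jx_j}{\mu_is_j+\mu_js_i}>0.\tag{5}$$

*Parts (b)–(d) also hold for $\mathcal M^*$.*

**Proof:** For symmetric $U$ and $Y$, the equation $\mathcal MU=Y$ says that
$$M(YS-XU)\ \text{ is skew-symmetric}.$$
This gives the claims about $\mathcal M$ in (a), and reading it entry by entry gives (d). Scaling changes the displayed matrix by a congruence, which gives (b). Transposing it and multiplying on both sides by $M^{-1}$ yields $-M^{-1}(UX-SY)$, which gives (c). Next, $\mathcal M^*S=(XM\odot I)M^{-1}=X$. The last sentence follows by taking adjoints. $\square$

## 4 The twenty directions in one form

The table lists the directions of [13, Section 4], each solved for $\Delta X$.

| Direction | $\mathcal L$ | Parameter, respectively | $R$ |
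|---|---|---|---|
| AHO, H..K..M, dual H..K..M, NT | $\mathcal M$ | $M=I,\ S,\ X^{-1},\ W^{-1}$ | $R_0$ |
| Gu | $\mathcal M$ | $M=P^T\operatorname{diag}(\alpha_i^{-2})P$ | $R_0$ |
| Toh | $\mathcal M$ | $M=P^T\operatorname{diag}(\beta_i/\alpha_i)P$ | $R_0$ |
| X-MT, MTI, MTJ, MTW | $\mathcal M^*$ | $M=X^{-1/2},\ I,\ J^{-1},\ X^{-1}\#W^{-1}$ | $R_1$ |
| S-MT | $\mathcal M^*$ | $M=S^{1/2}$ | $R_0$ |
| V, V2 | $\mathcal M^*$ | $M=W^{-1/2},\ I$ | $R_{1/2}$ |
| Half, IHalf | $K\odot K$ | $K=S^{-1/2}X^{1/2},\ X^{1/2}S^{-1/2}$ | $R_{1/2}$ |
| J | $K\odot K$ | $K=JS^{-1}$ | $\frac\nu2(KJ^{-1}+J^{-1}K^T)-X$ |
| J2 | $K\odot K$ | $K=S^{-1}J$ | $R_0$ |
| S-Chol-MT | see (6) | | $R_0$ |
| Primal | $\nu^{-1}X\odot X$ | | $R_1$ |
| SXS | $S^{-1}\odot(2X-\nu S^{-1})$ | | $R_0$ |

The S-MT system of [13] takes the form (4) when its auxiliary variable is written as $S^{1/2}ZS^{1/2}$. For S-Chol-MT, with $S=LL^T$ the Cholesky factorization,
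$$\mathcal L(TL^T+LT^T)=XTL^{-1}+L^{-T}T^TX\quad\text{for lower triangular }T.\tag{6}$$

For Gu and Toh, $P$ is a frame. When singular values are repeated, these two directions depend on its choice. As in [13], invariance and symmetry then refer to corresponding choices: $PQ^T$ after scaling by an orthogonal $Q$, and $P^{-T}$ after exchanging $X$ and $S$.

**Diagonal pairs.** Suppose $X$, $S$ and the frame are diagonal. Then so are all the matrices $M$ and $K$, and every $\mathcal L$ acts entrywise. For the first thirteen directions the multipliers are (5). For the next six they are
$$
\ell_{ij}=\sqrt{\frac{x_ix_j}{s_is_j}}\ \ (K\odot K),\qquad
\ell_{ij}=\ell_{ji}=\frac{x_i}{s_j},\ i\ge j\ \ (\text{S-Chol-MT}),\qquad
\ell_{ij}=\frac{x_ix_j}{\nu}\ \ (\text{Primal}).\tag{7}
$$
In particular, at such a pair $\mathcal L$ is positive definite for every direction other than SXS.

**Reduction to $M=I$.** Four of the more complicated parameters can be scaled away.

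**Lemma 4.1** *Let $M(X,S)$ be the parameter of X-MT, S-MT, V or MTJ. Every triple $(X_0,S_0,I)$ with $X_0,S_0$ positive definite can be scaled to a triple $(X,S,M(X,S))$.*

**Proof:** Take $P=X_0^{1/2}$, $S_0^{-1/2}$, $W_0^{1/2}$ or $J_0^{1/2}$, respectively. Then $X=X_0^2$, $S=S_0^2$, $W=W_0^2$ or $J=J_0$. The last holds because $J_0S^{-1}J_0=PJ_0S_0^{-1}J_0P=X$. In each case $M(X,S)=P^{-2}$, which is the image of $I$. $\square$

## 5 Properties of the directions

A property must hold for all data, iterates and $\nu>0$ within its scope. In each proposition the positive claims hold for every $n$, and the directions excluded fail for every $n\ge3$.

The examples use the unit vectors $e_i$, the vector $e:=e_1+e_2$, and
$$
B:=\begin{pmatrix}5&-3\\-3&2\end{pmatrix}\oplus I,\qquad
\Lambda:=\begin{pmatrix}1&0\\0&2\end{pmatrix}\oplus I,\qquad
\Gamma:=\begin{pmatrix}1&0\\0&5\end{pmatrix}\oplus I.
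$$
Note that $B^{-1}=\left(\begin{smallmatrix}2&3\\3&5\end{smallmatrix}\right)\oplus I$ and $e^TB\Lambda e=0$. In examples, $D$ is a positive diagonal matrix with distinct entries $d_i$.

**Extending linear programming.** Property (ELP) requires $S\Delta X+X\Delta S=\nu I-XS$ whenever $X$, $S$, $C$ and the $A_i$ are diagonal.

**Proposition 5.1** *(ELP) fails exactly for Primal and SXS.*

**Proof:** For the other directions, $\mathcal LU=XS^{-1}U$ for diagonal $U$, by Lemma 3.1(a) in the MZ family and by (5) and (7) elsewhere. The table then gives $R=\nu S^{-1}-X$. Since $\Delta S$ is diagonal by (1), (ELP) follows.

Now take a feasible iterate with $X=S=I$, $\nu=\frac12$, $m=1$ and $A_1=e_1e_1^T$. Primal has $\Delta X+2\Delta S=-I$, so $\Delta X=A_1-I$ and $\Delta S=-\frac12A_1$. SXS has $\Delta X+\frac32\Delta S=-\frac12I$, so $\Delta X=\frac12(A_1-I)$ and $\Delta S=-\frac13A_1$. In neither case does $\Delta X+\Delta S$ have the required trace $-n/2$. $\square$

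**Predicting the duality gap.** Property (PDG) requires $S\bullet\Delta X+X\bullet\Delta S=\nu n-X\bullet S$. We prove it at all iterates, and disprove it at feasible ones.

**Proposition 5.2** *(PDG) fails exactly for Primal, SXS, IHalf and J.*

**Proof:** Suppose $\mathcal L^*S=X$ and $R=R_t$. Then $S\bullet R=\nu n-X\bullet S$, and (PDG) is the inner product of the last equation of (1) with $S$. The condition $\mathcal L^*S=X$ holds for the first thirteen directions by Lemma 3.1(a). It holds for Half and J2 because $K^TSK=X$. It holds for S-Chol-MT because, for $U=TL^T+LT^T$,
$$S\bullet\mathcal LU=2\operatorname{Trace}(L^TXT)=X\bullet U.$$

The preceding example excludes Primal and SXS. For J take $(X,S)=(B\Lambda^{-1}B,\Lambda)$, and for IHalf take $(B^2,\Lambda^2)$. In both cases $K=B\Lambda^{-1}$. Let the iterate be feasible, with $m=1$ and $A_1=e_1e_3^T+e_3e_1^T$. Since $A_1\bullet R=0$ and $A_1\bullet\mathcal LA_1=10$, the unique solution has $\Delta X=R$ and $\Delta S=0$. Put
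$$G:=\Lambda B\Lambda^{-1}B^{-1}=\begin{pmatrix}11/2&15/2\\-6&-8\end{pmatrix}\oplus I.$$
Then $S\bullet(R+X)$ equals $\nu\operatorname{Trace}G$ for J and $\frac\nu2(n+G\bullet G)$ for IHalf. Neither is $\nu n$. $\square$

**Existence and uniqueness.** Property (WDD), for well-defined directions, requires (1) always to have a unique solution.

**Proposition 5.3** *(WDD) holds exactly for H..K..M, dual H..K..M, NT, MTW, Gu, Toh and Primal. For these, the Schur complement is symmetric positive definite.*

**Proof:** A frame scales $X$ and $S$ to $D$, and $W$ to $I$. It therefore scales the first six parameters $M$ to
$$D,\quad D^{-1},\quad I,\quad D^{-1/2},\quad\operatorname{diag}(\alpha_i^{-2}),\quad\operatorname{diag}(\beta_i/\alpha_i).$$
All are diagonal, so $\mathcal L$ is self-adjoint and positive definite by Lemma 3.1(b),(d). The same is true of $\nu^{-1}X\odot X$. This proves the positive claims.

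For each remaining direction we find $U\ne0$ with $U\bullet\mathcal LU=0$. The Schur complement then vanishes for $m=1$ and $A_1=U$.

- For $\mathcal M=\mathcal M(B,\Gamma,I)$, take
$$U=(\Gamma\odot I)ee^T=\begin{pmatrix}1&3\\3&5\end{pmatrix}\oplus0,\qquad
\mathcal M^*U=(B\odot I)ee^T=\begin{pmatrix}2&1/2\\1/2&-1\end{pmatrix}\oplus0.$$
Then $U\bullet\mathcal MU=U\bullet\mathcal M^*U=2+3-5=0$. This settles AHO, MTI and V2. By Lemmas 4.1 and 3.1(b), it also settles X-MT, S-MT, V and MTJ.
- For Half and IHalf take $(X,S)=(B^2,\Lambda^{-2})$, and for J and J2 take $(B\Lambda B,\Lambda^{-1})$. Then $K$ is $B\Lambda$ or its transpose, and $U=ee^T$ gives $U\bullet\mathcal LU=(e^TB\Lambda e)^2=0$.
- For S-Chol-MT take $(X,S)=(B,I)$, $T=\Lambda ee_1^T$ and $U=T+T^T$. As $Ue_1=2e$, we get $U\bullet\mathcal LU=2\operatorname{Trace}(UBT)=4e^TB\Lambda e=0$.
- For SXS, $\mathcal L=0$ when $2X=\nu S^{-1}$. $\square$

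**Invariance under scaling.** Property (PSI) requires that, for every nonsingular $P$, the pair $(\mathcal L,R)$ at the scaled iterate be given by (2). Property (QSI) requires this only for orthogonal $P$.

**Proposition 5.4** *(PSI) holds exactly for H..K..M, dual H..K..M, NT, MTW, Primal and SXS.*

**Proof:** For the first four, $M$ scales like $S$ and Lemma 3.1(b) applies. For the last two, $\mathcal L$ is the $\odot$-product of two matrices that scale like $X$, so it obeys (2). In all six cases $R$ is some $R_t$ and so obeys (2) as well.

Every pair scales to a diagonal pair, where $\mathcal L$ is positive definite for all directions but SXS. For these directions, then, (PSI) implies (WDD). This excludes all the rest except Gu and Toh.

For these two, a diagonal frame gives $M=I$, so $\ell_{12}=(x_1+x_2)/(s_1+s_2)$. This equals $1$ at $(D,D)$. Invariance under $P=D^{1/2}$ would make it $d_1d_2$ at $(D^2,I)$, but there it is $(d_1^2+d_2^2)/2$. $\square$

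**Proposition 5.5** *(QSI) fails exactly for S-Chol-MT.*

**Proof:** Orthogonal similarity fixes $I$ and commutes with products, transposes, powers and geometric means. Replacing a frame $P$ by $PQ^T$ does not change the $\alpha_i$ or $\beta_i$. This covers nineteen directions. For S-Chol-MT, $\ell_{12}=d_2/d_1$ at $(D,D)$, which is not preserved when the first two coordinates are exchanged. $\square$

**Symmetry between primal and dual.** Property (PDS) requires the last equation of (1) to be equivalent to $\Delta S+\mathcal L(S,X)\Delta X=R(S,X)$. In other words,
$$
\text{(i)}\ \ \mathcal L(X,S)\mathcal L(S,X)=I\odot I,\qquad
\text{(ii)}\ \ \mathcal L(X,S)R(S,X)=R(X,S).
$$
If (i) holds and $R=R_t$, then (ii) says simply that $R_{1-t}=R_t$.

**Proposition 5.6** *(PDS) holds exactly for AHO, NT, Toh, V, V2, Half, IHalf and J.*

**Proof:** For these eight directions, and for MTI and J2, exchanging $X$ and $S$ inverts $M$ or $K$. So (i) holds, by Lemma 3.1(c) or directly. We check (ii) for these ten.

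- For V, V2, Half and IHalf it holds because $t=\frac12$.
- For AHO, NT and Toh it holds because $R_1=R_0$ by Lemma 3.1(a).
- For J it holds because $K\big[\frac\nu2(K^{-1}J^{-1}+J^{-1}K^{-T})-S\big]K^T=R$.
- For MTI, $R_1-R_0=\nu(\mathcal M^*X^{-1}-S^{-1})$. At $(B,\Gamma)$ we have $(\Gamma\odot I)^{-1}B^{-1}=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)\oplus I$, so the $(1,1)$ entry of $R_1-R_0$ is $\nu(7-1)\neq0$.
- For J2, $R_1-R_0=X-S^{-1}JSJS^{-1}$. At $(B\Lambda^{-1}B,\Lambda)$ its $(1,1)$ entry is $\frac{59}2-43\ne0$.

The other ten directions violate (i). At a diagonal pair with $X=S$, (i) requires $\ell_{ij}^2=1$. For H..K..M, dual H..K..M, X-MT, S-MT, MTJ and MTW, the parameter at $(D,D)$ is $D^p$ with $p\ne0$. The numerator and denominator of $\ell_{12}>0$ in (5) then differ by $(d_1^p-d_2^p)(d_1-d_2)\ne0$. For S-Chol-MT, Primal and SXS, we have already met the multipliers $d_2/d_1$, $2$ and $\frac32$ at such pairs.

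For Gu, take the pair that $P=B$ scales to $(D,D)$. By Lemma 3.1(b),(c), condition (i) says that
$$\mathcal M(D,D,\operatorname{diag}(\alpha_i^{-2}))=\mathcal M(D,D,\operatorname{diag}(\beta_i^2)).$$
For $i\ne j$, the multiplier $(\rho d_i+d_j)/(\rho d_j+d_i)$ determines $\rho=\mu_i/\mu_j$. So $\alpha_i\beta_i$ would be independent of $i$. But $\alpha_1\beta_1>1=\alpha_3\beta_3$. $\square$

This completes the classification. Counting failures gives the ranking.

**Theorem 5.7** *Let $n\ge3$, and consider the twenty directions and six properties above.*

- *NT has all six.*
- *H..K..M, dual H..K..M and MTW lack only (PDS), and Toh lacks only (PSI).*
- *AHO, Half, V and V2 lack exactly (WDD) and (PSI), and Gu lacks exactly (PSI) and (PDS).*
- *Each of the other ten lacks at least three.* $\square$

The informal summary after Proposition 6.10 of [13] leaves V and V2 among the directions with at least three failures. If only these six properties are counted, the propositions of [13] give two, as ours do.

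## 6 Concluding remarks

The proof of Proposition 5.3 shows that $\mathcal M^*=\mathcal M$ for MTW, and then $R_1=R_0$ by Lemma 3.1(a). Thus MTW is itself the MZ direction with $M=X^{-1}\#W^{-1}$. This explains the symmetry of its Schur complement, which Todd first noticed numerically.

Todd's summary also mentions that the NT system can be written so as to stay bounded when $X$ and $S$ converge to semidefinite limits. Since (3) is homogeneous in $M$, normalizing $\|M\|_F=1$ achieves this for every MZ direction, including Toh and MTW. We have not revisited the other supplementary results of [13, Section 6], such as those on coincidence of directions and on Newton systems.

Finally, Section 3 of [13] leaves open whether the MT family is closed under duality, and in particular whether it contains S-MT, the dual of X-MT. Regarding directions as rules $(X,S)\mapsto(\mathcal L,R)$, the answer is no for $\nu>0$ and $n\ge3$. Every MT rule has $R=R_1$, whereas S-MT has $R=R_0$. Lemma 4.1 carries the MTI example in Proposition 5.6 to a pair at which $R_1\ne R_0$ for the S-MT operator.
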